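\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{The Limit Sets of Asynchronous Stochastic Approximation\\ with Balanced Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.2cm}

\noindent{\bf Abstract:} We determine the possible limit sets of asynchronous stochastic approximation with nondegenerate noise, when components are selected adaptively subject to Borkar's balance conditions. Suppose the stepsizes satisfy $1/\alpha_{n+1}-1/\alpha_n\to A\in[0,\infty)$. For a generic smooth mean field, the possible limit sets are exactly the internally chain transitive sets of the associated ODE, with one exception: an unstable equilibrium is excluded if and only if its Jacobian has no eigenvalue with real part in $(-A/2,0)$. Thus the classical theorems on avoidance of traps fail for unstable cycles, and hold for saddle points only on one side of a sharp threshold. We also find how this threshold depends on the rate at which the update frequencies converge.

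\section{Introduction}

This paper concerns the long-run behavior of asynchronous stochastic approximation (SA) algorithms. Such an algorithm seeks a zero of a function $h:\R^d\to\R^d$, $d\ge2$, by changing some of the components of its iterate at a time. At iteration $n\ge0$, a nonempty set $Y_n\subset\I:=\{1,\dots,d\}$ is chosen, possibly in the light of everything observed so far. The components outside $Y_n$ keep their values, and
\begin{equation}\label{alg}
x_{n+1}(i)=x_n(i)+\alpha_{\nu(n,i)}\big(h_i(x_n)+M_{n+1}(i)\big),\qquad i\in Y_n .
\end{equation}
Here $M_{n+1}$ is a centered noise term, and the stepsize is indexed by the update count $\nu(n,i):=\#\{k\le n:i\in Y_k\}$.

Borkar \cite{Bor98} gave balance conditions on $\{Y_n\}$ under which \eqref{alg} follows the same ODE, $\dot x=h(x)$, as its synchronous counterpart. These conditions underlie the theory of average-reward Q-learning. Yu, Wan, and Sutton \cite{YWS23} proved that, together with the Borkar--Meyn criterion \cite{BoM00}, they make the iterates bounded and their limit set internally chain transitive, almost surely (a.s.). In \cite{YWS24} they narrowed this conclusion by shadowing arguments, under further conditions on the stepsizes and the update frequencies.

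Internal chain transitivity leaves many candidates, including every saddle point and every repelling cycle. For synchronous algorithms, nondegenerate noise removes these. This was shown for equilibria by Pemantle \cite{Pem90} and by Brandi\`ere and Duflo \cite{BrD96}, and for cycles by Bena\"im and Hirsch \cite{BeH95}; see also \cite{Ben99,RaT23}. Since balance is meant to make an asynchronous algorithm behave like a synchronous one, one would expect the same of \eqref{alg}. To our knowledge this has been neither proved nor refuted. The closest avoidance results concern independently sampled coordinates \cite{CLL25}, prescribed time dependence \cite{BBHS21}, or exogenous sampling sequences \cite{QMMZ26}, rather than schedules that react to the iterates.

Our main contribution is a complete list of the possible limit sets for generic $h$ (Theorem~\ref{thm-class}), and it shows that the expectation is wrong. Every internally chain transitive set with more than one point occurs with positive probability under some balanced schedule, however unstable the set is. The schedules we construct only reorder the updates of a cyclic schedule within fixed blocks. For equilibria there is a threshold. Let $\alpha_n=1/(An)$, and let $\lambda$ be the slowest rate of attraction at a saddle point. All balanced schedules avoid the saddle if $\lambda>A/2$, and some converge to it with positive probability if $\lambda<A/2$. If the update frequencies are required to converge at rate $n^{-\gamma}$, as in \cite{YWS24}, the threshold becomes $A(1/2-\gamma)$ (Theorems~\ref{thm-avoid} and~\ref{thm-attain}).

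The reason is that the order of the updates acts as a control. Balance forces its strength to be $o(\|h(x_n)\|)$, whereas the effect of the noise is of order $\sqrt{\alpha_n}$. Away from equilibria the control can dominate. Near a saddle, $n^{-\lambda/A}$ competes with $n^{-1/2}$.

It is known that every internally chain transitive set is the limit set of some asymptotic pseudotrajectory \cite{BeH96}, \cite[Thm.~5.7]{Ben99}. There the perturbation can be chosen freely, whereas here the noise law is given and only the order of the updates is free. Our constructions borrow the idea of holding a system near an unstable orbit by small feedback \cite{OGY90}, and the connection between chain transitivity and controllability \cite{CoK00}. The last step of our nonconvergence proof follows the line of \cite{Pem90,BrD96}.

Section~\ref{sec-prel} states the assumptions and theorems and proves a basic estimate. Section~\ref{sec-avoid} proves nonconvergence, and Section~\ref{sec-attain} constructs the schedules. Section~\ref{sec-disc} discusses the results. The Appendix shows that an ordinary $\epsilon$-greedy rule already exhibits the threshold.

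\section{Framework, Main Results, and Preliminary Analysis}\label{sec-prel}

The initial point $x_0$ is arbitrary. Let $\{\F_n\}$ be a filtration to which $x_n$, $Y_n$, and $M_n$ are adapted. We call $\{Y_n\}$ the \emph{schedule}. Norms are Euclidean unless indicated, $\one$ is the vector of ones, and $[v]$ is the diagonal matrix with diagonal $v$. The positive constants $c,C$ may change from line to line. Put $\beta_n(i):=\alpha_{\nu(n,i)}$ for $i\in Y_n$ and $\beta_n(i):=0$ otherwise, and define
\[
t(m):=\sum_{l=1}^m\alpha_l,\qquad \tau_n:=\sum_{k<n}\beta_k,\qquad W_n:=\sum_{k<n}[\beta_k]M_{k+1}.
\]
We call $\tau_n(i)$ the \emph{clock} of component $i$. We write $\phi_t$ for the flow of $\dot x=h(x)$ and $E_h$ for its set of equilibria.

\begin{assumption}[Conditions on $h$]\label{as-h}
The function $h$ is $C^2$, and it is Lipschitz with modulus $L$.
\end{assumption}

\begin{assumption}[Conditions on the noise]\label{as-noise}
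Given $\F_n$, the law of $M_{n+1}$ is $\mu(\cdot\,|\,x_n)$, where $\mu$ is a Borel kernel with the following properties.
\begin{enumerate}
\item[\rm(i)] It has mean zero. Uniformly for $x$ in any compact set, its fourth moment is bounded and its covariance matrix is at least a positive multiple of $I$.
\item[\rm(ii)] For each $x$, its support is $\R^d$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Stepsize conditions]\label{as-step}\hfill
\begin{enumerate}
\item[\rm(i)] The $\alpha_m$ are positive and nonincreasing, $\sum_m\alpha_m=\infty$, $\sum_m\alpha_m^2<\infty$, and $\sup_m\alpha_m/\alpha_{2m}<\infty$.
\item[\rm(ii)] $1/\alpha_{m+1}-1/\alpha_m\to A\in[0,\infty)$.
\end{enumerate}
\end{assumption}

\begin{definition}[Balanced and even schedules]\label{def-bal}
A sample path is \emph{balanced} if $\liminf_n\nu(n,i)/n>0$ for all $i$ and, for all $i,j\in\I$ and $T>0$,
\[
\lim_{n\to\infty}\ \sup\big\{|\tau_m(i)-\tau_n(i)-\tau_m(j)+\tau_n(j)|\ :\ m\ge n,\ \tau_m(j)-\tau_n(j)\le T\big\}=0 .
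\]
A schedule is \emph{balanced} if almost all its paths are. It is \emph{even} if it has the following stronger properties.
\begin{enumerate}
\item[\rm(i)] One component is updated per iteration. The iterations are divided into deterministic finite blocks. In each block all components are updated equally often, in an order chosen when the block starts.
\item[\rm(ii)] On every path, $\nu(n,i)/n\to1/d$ and $\tau_n(i)-\tau_n(j)\to0$ for all $i,j$.
\end{enumerate}
A compact set $K$ is \emph{attainable} if, under some even schedule, there is positive probability that $\{x_n\}$ is bounded and its set of limit points equals $K$.
\end{definition}

For $x^*\in E_h$, let
\[
\lambda(x^*):=\min\{-\operatorname{Re}\zeta:\ \zeta\text{ is an eigenvalue of }Dh(x^*),\ \operatorname{Re}\zeta<0\},\qquad\min\emptyset:=\infty .
\]
The equilibrium is \emph{hyperbolic} if no eigenvalue has real part zero, and \emph{unstable} if some eigenvalue has positive real part. We call it \emph{regular} if it is hyperbolic, its eigenvalues are simple, and no eigenvector of $Dh(x^*)$ has a zero entry.

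\begin{assumption}[Generic conditions on $h$]\label{as-gen}\hfill
\begin{enumerate}
\item[\rm(i)] Every equilibrium $x^*$ is regular and has $\lambda(x^*)\ne A/2$.
\item[\rm(ii)] Every nonconstant orbit contains a point at which $h_i\neq0$ for all $i$.
\end{enumerate}
\end{assumption}

\begin{remark}[About the conditions]\hfill\\
(a) Assumption~\ref{as-noise}(ii) serves only to bring the iterates near a target set. The nonconvergence proof does not use it. Assumption~\ref{as-step} covers $1/(Am)$ and, with $A=0$, both $(\ln m)/m$ for large $m$ and $m^{-a}$ with $1/2<a<1$.\\[2pt]
(b) Borkar's conditions, as stated in \cite[Assums.~3 and~4]{YWS23}, imply that the schedule is balanced \cite[Lems.~3 and~4]{YWS23}. Conversely, even schedules satisfy the asynchrony conditions \cite[Assum.~4]{YWS23}. Those ask for positive update frequencies and for convergence of the ratios of clock increments over intervals on which $\sum_k\alpha_k$ approaches a given $x>0$. For an even schedule these increments differ by $o(1)$ and sum to at least $x-o(1)$, so the ratios tend to $1$.\\[2pt]
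(c) Assumption~\ref{as-gen} holds on a residual set of $h$ in the Whitney $C^\infty$ topology. By the jet transversality theorem \cite[Chap.~3]{Hir76}, it suffices that its violations have codimension greater than $d$ in jet space. A violation of (i) requires $h(x)=0$ with $Dh(x)$ in a semialgebraic set with empty interior. If (ii) fails, then by Baire's theorem some $h_i$ vanishes on an arc of a nonconstant orbit. There $h\ne0$, while $h_i$ and its first $d$ derivatives along the flow vanish. The $l$th of these is $D^lh_i(h,\dots,h)$ plus terms involving lower derivatives, so the $d+1$ equations are independent.\qed
\end{remark}

\subsection{Classification, Nonconvergence, and Attainability Theorems}

Internally chain transitive sets are understood to be nonempty, compact, connected, and invariant; see \cite[Sec.~5]{Ben99}. Let $\K_A$ be the family of all such sets for $\dot x=h(x)$, except for the singletons $\{x^*\}$ with $x^*$ unstable and $\lambda(x^*)>A/2$.

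\begin{theorem}[Classification]\label{thm-class}
Let Assumptions~\ref{as-h}--\ref{as-gen} hold.
\begin{enumerate}
\item[\rm(i)] Under every balanced schedule, the limit set of $\{x_n\}$ belongs to $\K_A$, a.s.\ on the event that $\{x_n\}$ is bounded.
\item[\rm(ii)] Every member of $\K_A$ is attainable.
\end{enumerate}
\end{theorem}

Under the hypotheses of \cite[Thm.~1]{YWS23}, the boundedness event has probability one. The next two theorems do not require Assumption~\ref{as-gen}. They also quantify the effect of the condition
\begin{equation}\label{freq}
\nu(n,i)/n=p_i+O(n^{-\gamma})\quad\text{for some }p_i>0,\ i\in\I,
\end{equation}
which is imposed in \cite{YWS24}. The $p_i$ and the implied constant may depend on the path.

\begin{theorem}[Nonconvergence]\label{thm-avoid}
Let Assumptions~\ref{as-h}, \ref{as-noise}(i), and~\ref{as-step} hold, and let $x^*$ be a hyperbolic unstable equilibrium. For every schedule:
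\begin{enumerate}
\item[\rm(i)] If $\lambda(x^*)>A/2$, then $\PP(x_n\to x^*\text{ and the path is balanced})=0$.
\item[\rm(ii)] If $\alpha_m=1/(Am)$, $0<\gamma\le1/2$, and $\lambda(x^*)>A(1/2-\gamma)$, then $\PP(x_n\to x^*\text{ and \eqref{freq} holds})=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Attainability]\label{thm-attain}
Let Assumptions~\ref{as-h}, \ref{as-noise}, and~\ref{as-step}(i) hold. Let $x^*$ be a regular equilibrium with $\lambda(x^*)<\infty$, and let $O$ be a periodic orbit containing a point at which all $h_i\ne0$.
\begin{enumerate}
\item[\rm(i)] Under Assumption~\ref{as-step}(ii), $O$ is attainable, and so is $\{x^*\}$ if $\lambda(x^*)<A/2$.
\item[\rm(ii)] Let $\alpha_m=1/(Am)$ and $0<\gamma<1/2$. Then $O$ is attainable by an even schedule satisfying \eqref{freq} on every path, and so is $\{x^*\}$ if $\lambda(x^*)<A(1/2-\gamma)$.
\item[\rm(iii)] If $\alpha_m=1/(Bm\ln m)$ for large $m$, with $B>0$, then $O$ and $\{x^*\}$ are attainable.
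\end{enumerate}
\end{theorem}

\subsection{Preliminary Analysis}

An \emph{offset} on $[0,T]$ is a $C^1$ function $\theta:[0,T]\to\R^d$ with $\theta(0)=\theta(T)=0$ and $\|\dot\theta\|\le1/2$. Let $\phi^\theta_t(x)$ be the solution of $\dot x=(I+[\dot\theta(t)])h(x)$ that starts from $x$. This is the ODE in which the clock of component $i$ reads $t+\theta_i(t)$. In the next lemma, it matters that the clock error is multiplied by $\|h(x_p)\|$.

\begin{lemma}\label{lem-comp}
Let $\theta$ be an offset on $[0,T]$, and let $0=s_p\le\dots\le s_q\le T$ have successive differences at most $a\le1$. Suppose that for $p\le n\le q$,
\[
\|\tau_n-\tau_p-s_n\one-\theta(s_n)\|_\infty\le a,\qquad\|W_n-W_p\|\le w .
\]
Then $\|x_n-\phi^\theta_{s_n}(x_p)\|\le C(a\|h(x_p)\|+w)$ for these $n$, where $C$ depends only on $L,T,d$.
\end{lemma}

\begin{proof}
The function $g(t):=h(\phi_t^\theta(x_p))$ satisfies $\|\dot g\|\le2L\|g\|$. Hence $g$ and $\dot g$ are $O(\|h(x_p)\|)$. Put $z_n:=\phi^\theta_{s_n}(x_p)$ and $c_n:=s_n\one+\theta(s_n)$. A Riemann sum gives $z_n-x_p=\sum_{l=p}^{n-1}[c_{l+1}-c_l]g(s_l)+O(a\|h(x_p)\|)$. Summation by parts lets us replace $c_{l+1}-c_l$ by $\beta_l$ at the same cost:
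\begin{equation}\label{riemann}
z_n=x_p+\sum_{l=p}^{n-1}[\beta_l]h(z_l)+O(a\|h(x_p)\|).
\end{equation}
Subtract this from $x_n=x_p+\sum_{l=p}^{n-1}[\beta_l]h(x_l)+W_n-W_p$. Since $\sum_{l=p}^{q-1}\|\beta_l\|\le d(2T+1)$, the discrete Gronwall inequality completes the proof.
\end{proof}

The following is the conclusion of \cite[Thm.~2]{YWS23} in our setting.

\begin{lemma}\label{lem-ict}
Under Assumptions~\ref{as-h}, \ref{as-noise}(i), and~\ref{as-step}(i), on almost every bounded and balanced path the limit set of $\{x_n\}$ is internally chain transitive.
\end{lemma}

\begin{proof}
On such paths $W_n$ converges a.s., because the conditional variances of its increments are summable. Apply Lemma~\ref{lem-comp} with $\theta=0$ and $s_n=\tau_n(1)-\tau_p(1)$. For each $T$, both $a$ and $w$ tend to zero as $p\to\infty$. Let $X$ be the linear interpolation that takes, at time $t(m)$, the first iterate with $\tau_n(1)=t(m)$. Then $X$ has the same limit set as $\{x_n\}$, and $\sup_{0\le s\le T}\|X(t+s)-\phi_s(X(t))\|\to0$ for every $T$. The limit set of a bounded curve with this property is internally chain transitive \cite[Thm.~5.7]{Ben99}.
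\end{proof}

\section{Nonconvergence Analysis}\label{sec-avoid}

In this section we prove Theorem~\ref{thm-avoid}. We first show that, on paths converging to $x^*$, the error due to asynchrony is negligible compared with the noise. We then show that this is incompatible with convergence.

Take $x^*=0$, and write $J:=Dh(0)$ and $\lambda:=\lambda(0)$. Let $P$ be the spectral projection onto the unstable subspace of $J$. Relabel the components so that $P\mathbf e_1\ne0$, where $\mathbf e_1$ is the first basis vector. Fix $\Delta\in(0,1)$. Let $\Omega_0$ be the intersection of the event in part (i) or (ii) of the theorem with $\{\liminf_n\nu(n,i)/n>\Delta\text{ for all }i\}$. It suffices to prove $\PP(\Omega_0)=0$. In this section $c,C$ are deterministic, whereas $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ along a path in $\Omega_0$.

\subsection{Expansion over Windows of Unit Clock Time}

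Define
\[
m_k:=\min\{m:t(m)\ge k\},\qquad\sigma_k:=\sqrt{\alpha_{m_k}},\qquad\ell_k:=t(m_{k+1})-t(m_k).
\]
We consider only $k$ so large that $\sigma_k\le1/2$, and note that $|\ell_k-1|\le\sigma_k^2$. Assumption~\ref{as-step} gives $\ln(\alpha_m/\alpha_{m+1})=(A+o(1))\alpha_m$. Therefore $\sigma_k$ is nonincreasing and
\begin{equation}\label{sigma}
\sigma_{k+1}/\sigma_k\to e^{-A/2}.
\end{equation}

The stopping times $n_k:=\min\{n:\tau_n(1)\ge k\}$ satisfy $n_k\ge m_k$ and are finite on $\Omega_0$. Put $X_k:=x_{n_k}$, with $X_k:=0$ if $n_k=\infty$. The $k$th window is $N_k:=\{n:n_k\le n<n_{k+1}\}$. When working in it we write, for $n_k\le n\le n_{k+1}$,
\[
s_n:=\tau_n(1)-\tau_{n_k}(1),\qquad\vartheta_n:=\tau_n-\tau_{n_k}-s_n\one,\qquad a_k:=\sigma_k^2+\sup_{n_k\le n\le n_{k+1}}\|\vartheta_n\|_\infty .
\]
In case (i), $a_k\to0$ on $\Omega_0$. In case (ii), $t(m)=A^{-1}\ln m+\text{const}+O(1/m)$, so $\tau_n(i)-\tau_n(1)=A^{-1}\ln(p_i/p_1)+O(n^{-\gamma})$. Hence in that case
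\begin{equation}\label{ak}
a_k=O(e^{-\gamma Ak}),\qquad c\,e^{-Ak/2}\le\sigma_k\le Ce^{-Ak/2}.
\end{equation}

To obtain moment bounds, we switch off the noise at atypical iterations, in the spirit of the stopping construction of \cite{YWS23}. Choose $\bar\vartheta\in(0,1)$ so that $\|P(I-[\vartheta]J)\mathbf e_1\|\ge\|P\mathbf e_1\|/2$ whenever $\|\vartheta\|_\infty\le\bar\vartheta$. For $n\in N_k$, let $\chi_n$ be the indicator of
\[
\|x_n\|\le1,\qquad\min_i\nu(n,i)\ge\Delta(n+1),\qquad\|\vartheta_{n+1}\|_\infty\le\bar\vartheta .
\]
The variables $\chi_n,s_{n+1},\vartheta_{n+1}$ are $\F_n$-measurable. The events $G_k:=\Omega_0\cap\{\chi_n=1\text{ for all }n\ge n_k\}$ increase to $\Omega_0$. Set
\[
w_k:=\sup_{n\in N_k}\Big\|\sum_{l=n_k}^n\chi_l[\beta_l]M_{l+1}\Big\|,\qquad
\xi_k:=\sum_{n\in N_k}\chi_n\,e^{(\ell_k-s_{n+1})J}(I-[\vartheta_{n+1}]J)[\beta_n]M_{n+1},
\]
with both equal to zero if the window is empty.

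\begin{lemma}\label{lem-mom}
We have $\E[\xi_k\mid\F_{n_k}]=0$, and
\[
\E[w_k^4+\|\xi_k\|^4\mid\F_{n_k}]\le C\sigma_k^4,\qquad\E[\|P\xi_k\|^2\mid\F_{n_k}]\ge c\,\sigma_k^2\,\PP(G_k\mid\F_{n_k}).
\]
\end{lemma}

\begin{proof}
Let $n\in N_k$ and $\chi_n=1$. Then $\nu(n,i)\ge\Delta m_k$, so $\beta_n(i)\le C\sigma_k^2$ by Assumption~\ref{as-step}(i). Also $\tau_{n+1}(i)-\tau_{n_k}(i)\le\ell_k+\bar\vartheta\le3$. Hence the $\F_n$-measurable weights $q_n:=\chi_n\|\beta_n\|^2$ satisfy $\sum_{n\in N_k}q_n\le C\sigma_k^2$ on every path. By Cauchy--Schwarz,
\[
\Big(\sum_{n\in N_k}q_n\|M_{n+1}\|^2\Big)^2\le C\sigma_k^2\sum_{n\in N_k}q_n\|M_{n+1}\|^4 .
\]
The Burkholder--Davis--Gundy inequality now gives the upper bound, and optional stopping gives the zero mean.

By the covariance bound and the choice of $\bar\vartheta$, the $n$th term of $P\xi_k$ has conditional second moment at least $c\chi_n\beta_n(1)^2$. On $G_k$ these numbers sum to at least $c\sigma_{k+1}^2\ell_k$. Together with \eqref{sigma}, this proves the lower bound.
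\end{proof}

\begin{lemma}\label{lem-exp}
Let $b_k:=a_k\|X_k\|$. On $\Omega_0$, $X_{k+1}-\phi_1(X_k)=O(b_k+w_k)$, and more precisely,
\[
X_{k+1}=\phi_1(X_k)+\xi_k+O(b_k)+o(w_k).
\]
\end{lemma}

\begin{proof}
For large $k$, $\chi_n=1$ throughout the window. Put $z_n:=\phi_{s_n}(X_k)$. Lemma~\ref{lem-comp} gives $x_n-z_n=O(b_k+w_k)$. Since $z_{n_{k+1}}=\phi_{\ell_k}(X_k)=\phi_1(X_k)+O(b_k)$, the first claim follows.

Define $u_{n_k}:=0$ and $u_{n+1}:=u_n+[\beta_n](h(x_n)-h(z_n)+M_{n+1})$. By \eqref{riemann}, $x_n-z_n=u_n+O(b_k)$. As $x_n,z_n\to0$, we have, uniformly over the window,
\[
h(x_n)-h(z_n)=Ju_n+O(b_k)+o(w_k).
\]
We remove the differences between the clocks by passing to $v_n:=(I-[\vartheta_n]J)u_n$, which satisfies
\[
v_{n+1}-v_n=(I-[\vartheta_{n+1}]J)(u_{n+1}-u_n)-[\vartheta_{n+1}-\vartheta_n]Ju_n .
\]
Now use $[\beta_n]-[\vartheta_{n+1}-\vartheta_n]=(s_{n+1}-s_n)I$ and $a_k\|u_n\|=o(b_k+w_k)$ to obtain
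\[
v_{n+1}=e^{(s_{n+1}-s_n)J}v_n+(I-[\vartheta_{n+1}]J)[\beta_n]M_{n+1}+\|\beta_n\|\big(O(b_k)+o(w_k)\big).
\]
Since $\sum_{n\in N_k}\|\beta_n\|\le3d$, this gives $v_{n_{k+1}}=\xi_k+O(b_k)+o(w_k)$. The same then holds for $u_{n_{k+1}}$, which proves the second claim.
\end{proof}

\subsection{Negligibility of the Asynchrony Error and Proof Completion}

The spectral thresholds are used only in the following lemma.

\begin{lemma}\label{lem-neg}
There are random variables $B_k\ge0$ with $\E B_k\le C\sigma_k$ such that $b_k=o(B_k)$ on $\Omega_0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-exp}, $X_{k+1}=e^JX_k+\zeta_k$ with $\|\zeta_k\|=o(\|X_k\|)+O(w_k)$. Choose $\lambda_1\in(A/2,\lambda)$ in case (i), and $\lambda_1\in(A(1/2-\gamma),\min\{\lambda,A/2\})$ in case (ii). Choose $\lambda_2>0$ smaller than the real parts of the unstable eigenvalues. Put $g(l):=e^{-\lambda_1l}$ for integers $l>0$ and $g(l):=e^{\lambda_2l}$ for $l\le0$. Define $\tilde g$ likewise with slightly larger $\lambda_1,\lambda_2$. The convolution then satisfies $\tilde g*g\le Cg$.

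Solve the recursion forward from $k_0$ in the stable subspace. In the unstable subspace, solve it backward from infinity, using $X_k\to0$. This gives
\[
\|X_k\|\le C\tilde g(k-k_0)\|X_{k_0}\|+C\sum_{j\ge k_0}\tilde g(k-j)\|\zeta_j\|,\qquad k\ge k_0 .
\]
For large $k_0$, depending on the path, the coefficient of $\|X_j\|$ in the bound on $\|\zeta_j\|$ is as small as we wish. Since $\{X_k\}$ is bounded and $\tilde g*g\le Cg$, repeated substitution of the inequality into itself yields a convergent geometric series. Thus
\[
\|X_k\|=O(V_k),\qquad V_k:=e^{-\lambda_1k}+\sum_jg(k-j)w_j .
\]
Lemma~\ref{lem-mom} gives $\E w_j\le C\sigma_j$. In case (i), \eqref{sigma} and $\lambda_1>A/2$ imply $\E V_k\le C\sigma_k$. Since $a_k\to0$, we can take $B_k:=V_k$. In case (ii), $\E V_k\le Ce^{-\lambda_1k}$, and \eqref{ak} gives $a_k=o(\sigma_ke^{\lambda_1k})$. We take $B_k:=\sigma_ke^{\lambda_1k}V_k$.
\end{proof}

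\begin{proof}[Proof of Theorem~\ref{thm-avoid}]
The local stable manifold is the graph of a $C^1$ function $\psi$ over the stable subspace, with $\psi(0)=0$ and $D\psi(0)=0$ \cite[Chap.~2]{PdM82}. Put $\eta(x):=Px-\psi(x-Px)$ near $0$, and $\eta:=0$ elsewhere. Then $D\eta(0)=P$. The function $\eta\circ\phi_1$ vanishes at $x-\eta(x)$, because that point lies on the manifold. Hence $\eta(\phi_1(x))=e^J\eta(x)+o(\|\eta(x)\|)$ as $x\to0$.

Write $\eta_k:=\eta(X_k)$. Lemmas~\ref{lem-exp} and~\ref{lem-neg} give, on $\Omega_0$,
\begin{align}
\eta_{k+1}&=e^J\eta_k+o(\|\eta_k\|)+O(w_k+B_k),\label{eta1}\\
\eta_{k+1}&=e^J\eta_k+P\xi_k+o(\|\eta_k\|+w_k+B_k).\label{eta2}
\end{align}
On the unstable subspace, $e^{-J}$ has operator norm less than $e^{-\lambda_2}$ for a suitable choice of norm. Since $\eta_k\to0$, iterating \eqref{eta1} backward gives $\|\eta_k\|=O(R_k)$, where $R_k:=\sum_{j\ge k}e^{-\lambda_2(j-k)}(w_j+B_j)$. Iterating \eqref{eta2} backward then gives
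\[
\eta_k+Z_k=o\Big(\sum_{j\ge k}e^{-\lambda_2(j-k)}R_j\Big),\qquad Z_k:=\sum_{j\ge k}e^{-(j+1-k)J}P\xi_j .
\]
The sum inside $o(\cdot)$ has expectation at most $C\sigma_k$. Consequently,
\begin{equation}\label{small}
\PP\big(\Omega_0\cap\{\|\eta_k+Z_k\|\ge\epsilon\sigma_k\}\big)\to0\quad\text{for every }\epsilon>0 .
\end{equation}

On the other hand, $\eta_k$ is $\F_{n_k}$-measurable, and the terms of $Z_k$ are conditionally centered and orthogonal. On $D_k:=\{\PP(G_k\mid\F_{n_k})\ge1/2\}$, Lemma~\ref{lem-mom} and Minkowski's inequality yield
\[
\E[\|\eta_k+Z_k\|^2\mid\F_{n_k}]\ge\|\eta_k\|^2+c\sigma_k^2,\qquad
\E[\|\eta_k+Z_k\|^4\mid\F_{n_k}]\le C(\|\eta_k\|^4+\sigma_k^4).
\]
By the Paley--Zygmund inequality, there is a deterministic $c_0>0$ with $\PP(\|\eta_k+Z_k\|\ge c_0\sigma_k\mid\F_{n_k})\ge c_0$ on $D_k$. Since $G_k\uparrow\Omega_0$ and $n_k\ge m_k\to\infty$, L\'evy's zero--one law shows that the symmetric difference of $D_k$ and $\Omega_0$ has probability tending to zero. For $\epsilon=c_0$, the probability in \eqref{small} therefore has lower limit at least $c_0\PP(\Omega_0)$. Hence $\PP(\Omega_0)=0$.
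\end{proof}

\section{Attainability Analysis}\label{sec-attain}

The construction has three steps. We show that offsets can correct small deviations from an orbit, uniformly up to the equilibria. We then realize offsets by even schedules and use them to follow a reference path. Finally, we build a reference path for each target set. Assumptions~\ref{as-h}, \ref{as-noise}, and~\ref{as-step}(i) are in force throughout.

\subsection{Steering the ODE by Clock Offsets}

We measure deviations from $y\notin E_h$ relative to $r(y):=\|h(y)\|$. Note that $e^{-L|t|}\le r(\phi_t(y))/r(y)\le e^{L|t|}$. Define
\[
\hat h:=\frac{h(y)}{r(y)},\qquad H(t):=\frac{D\phi_t(y)^{-1}[h(\phi_t(y))]}{r(y)},\qquad
\Gamma_T(y):=\hat h\hat h^\top+\int_0^T(H-\bar H)(H-\bar H)^\top dt,
\]
where $\bar H$ is the average of $H$ over $[0,T]$. This is a controllability Gramian. The centering will make all clocks agree again at time $T$, and the term $\hat h\hat h^\top$ allows a shift along the orbit.

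We have $H(t)\one=\hat h$ and $p^\top\Gamma_Tp=(p^\top\hat h)^2+\min_{v\in\R^d}\int_0^T\|H^\top p-v\|^2dt$. Hence $\Gamma_T$ is nondecreasing in $T$. Moreover, $p^\top\Gamma_Tp=0$ if and only if $p(t):=(D\phi_t(y)^{-1})^\top p$ satisfies
\begin{equation}\label{sing}
p_i(t)\,h_i(\phi_t(y))=c_i\quad(0\le t\le T,\ i\in\I)\qquad\text{for constants with }\textstyle\sum_ic_i=0 .
\end{equation}

\begin{lemma}\label{lem-gram}
Let $K$ be a compact invariant set. Suppose that its equilibria are regular and that each of its nonconstant orbits contains a point at which all $h_i\ne0$. Then there are $T\ge1$, $c>0$, and a bounded neighborhood $U$ of $K$ such that $\Gamma_T(y)\succeq cI$ for all $y\in U\setminus E_h$.
\end{lemma}

\begin{proof}
First consider the linear field $Jx$, where $J$ is the Jacobian at a regular equilibrium. Let $y\ne0$, and suppose that \eqref{sing} holds on $[0,1]$ with $p\ne0$. Write $y=\sum_{l\in S}v_l$ as a sum of complex eigenvectors with distinct eigenvalues $\zeta_l$. Then
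\[
h_i(\phi_t(y))=\sum_{l\in S}\zeta_lv_l(i)e^{\zeta_lt},
\]
and every coefficient is nonzero. If all $c_i$ were zero, we would get $p=0$. So for some $i$, the finite exponential sums $p_i(t)$ and $h_i(\phi_t(y))$ have a nonzero constant product.

Order complex exponents lexicographically by real and imaginary part. The largest exponent of a product is the sum of the largest exponents of its factors, and similarly for the smallest. Each factor therefore has a single term. Thus $y$ is an eigenvector, with eigenvalue $\zeta$ say, and \eqref{sing} gives $p(t)=e^{-\zeta t}p$. So $p$ is a left eigenvector for the simple eigenvalue $\zeta$. But then $\sum_ic_i=\zeta p^\top y\ne0$, a contradiction. Hence $\Gamma_1$ is positive definite for the linear field, uniformly over the unit sphere.

Return to $h$. For $y=x^*+\delta v$ and $\delta\downarrow0$, $H(t)$ converges to $e^{-tJ}[Je^{tJ}v]/\|Jv\|$, uniformly in $t\in[0,1]$ and $\|v\|=1$. Therefore $\Gamma_1\succeq cI$ in a punctured neighborhood of each of the finitely many equilibria in $K$.

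Call $y\notin E_h$ \emph{good} if $\Gamma_T(y)$ is positive definite for some $T$. The good points form an open set. By \eqref{sing}, a point is good if its forward orbit contains a good point. Let $y\in K\setminus E_h$. If its $\omega$-limit set contains an equilibrium, then $y$ is good by the preceding paragraph.

Otherwise, the $\omega$-limit set contains a minimal set without equilibria, and this minimal set contains a point $y'$ at which all $h_i\ne0$. The orbit of $y'$ returns arbitrarily close to $y'$ at arbitrarily late times, so no coordinate is strictly monotone along it. Hence each $h_i(\phi_t(y'))$ vanishes at some $t>0$. For large $T$, \eqref{sing} at $y'$ forces all $c_i=0$, and then $p=0$ by taking $t=0$. Thus $y'$ is good, and so is $y$. Compactness and monotonicity in $T$ complete the proof.
\end{proof}

\begin{lemma}\label{lem-steer}
In the setting of Lemma~\ref{lem-gram}, there are $\delta_0,C_0>0$ with the following property. If $y\in U\setminus E_h$ and $\rho:=\|x-y\|/r(y)\le\delta_0$, then there are an offset $\theta$ on $[0,T]$ and a number $s$, both continuous in $(x,y)$, such that $\sup_t\|\dot\theta(t)\|+|s|\le C_0\rho$ and
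\[
\sup_{t\le T}\|\phi^\theta_t(x)-\phi_t(y)\|\le C_0\rho\,r(y),\qquad\|\phi^\theta_T(x)-\phi_{T+s}(y)\|\le C_0\rho^2r(y).
\]
\end{lemma}

\begin{proof}
Put
\[
p:=\Gamma_T(y)^{-1}(x-y)/r(y),\qquad\theta(t):=-\int_0^t(H(u)-\bar H)^\top p\,du,\qquad s:=\hat h^\top p .
\]
Then $\theta(T)=0$. Since $\|H\|\le e^{2LT}$, both $\dot\theta$ and $s$ are $O(\rho)$. By Gronwall's inequality, $v(t):=\phi_t^\theta(x)-\phi_t(y)$ is $O(\rho r(y))$. As $h$ is $C^2$ and $U$ is bounded,
\[
\dot v=Dh(\phi_t(y))v+[h(\phi_t(y))]\dot\theta+O(\rho^2r(y)).
\]
Our choices give $x-y+r(y)\int_0^TH\dot\theta\,dt=s\,h(y)$. Variation of constants therefore yields $v(T)=s\,h(\phi_T(y))+O(\rho^2r(y))$. The difference $\phi_{T+s}(y)-\phi_T(y)$ has the same expansion.
\end{proof}

\subsection{Realizing Offsets by Even Schedules}

From now on, $m_k$ and $X_k$ have new meanings. Fix $T\ge1$ and a large integer $m_0$, and set
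\[
t_k:=t(m_0)+kT,\qquad m_k:=\max\{m:t(m)\le t_k\},\qquad X_k:=x_{dm_k}.
\]
Let $\theta=0$ on $[0,t_0]$. On $[t_k,t_{k+1}]$ let $\theta(t)=\theta^k(t-t_k)$, where the offset $\theta^k$ is a Borel function of $X_0,\dots,X_k$. Declare the $m$th update of component $i$ to be \emph{due} at the unique time $t$ with
\[
t+\theta_i(t)=t(m).
\]
Perform the updates one at a time in the order of their due times, breaking ties by component index. The updates due in $(t_k,t_{k+1}]$ are exactly those with $m_k<m\le m_{k+1}$. So the construction is adapted, and it satisfies Definition~\ref{def-bal}(i) with the blocks $dm_k\le n<dm_{k+1}$ and an initial cyclic block.

The last $d$ iterations of the initial block update each component once. Hence, by Assumption~\ref{as-noise}(ii),
\begin{equation}\label{start}
\PP(X_0\in V)>0\quad\text{for every nonempty open set }V\subset\R^d .
\end{equation}
Fix $\kappa\in(0,1/2)$, and put $S(t):=\sum_{m:\,t(m)>t}\alpha_m^2$. This function decreases to zero.

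\begin{lemma}\label{lem-sched}
{\rm(i)} Fix $R>0$. For all large $m_0$ there is an event $\Omega_1$, with $\PP(\Omega_1\mid\F_{dm_0})\ge1-CS(t_0)^{1-2\kappa}$, on which the following holds for every $k$ with $\|X_k\|\le R$:
\begin{equation}\label{block}
\|x_n-\phi^{\theta^k}_{s_n}(X_k)\|\le CS(t_k)^\kappa,\qquad dm_k\le n\le dm_{k+1}.
\end{equation}
Here the $s_n$ rise from $0$ to $T$ in steps of at most $4S(t_k)^\kappa$. The constant $C$ does not depend on $m_0$, and neither $C$ nor the required size of $m_0$ depends on the offsets.\\[2pt]
{\rm(ii)} Under Assumption~\ref{as-step}(ii), the schedule is even if $\theta(t)\to0$ on every path. For $\alpha_m=1/(Am)$ and $\gamma\in(0,1/2)$, it satisfies \eqref{freq} if $\theta(t)=O(e^{-\gamma At})$. For $\alpha_m=1/(Bm\ln m)$, it is even if $\theta(t)=o(e^{-Bt})$.
\end{lemma}

\begin{proof}
(i) For $dm_k<n<dm_{k+1}$, let $t_k+s_n$ be the due time of iteration $n-1$. At the two ends put $s_n=0$ and $s_n=T$. By construction,
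\begin{equation}\label{clock}
|\tau_n(i)-t-\theta_i(t)|\le\alpha_{m_k+1}\qquad\text{at }t=t_k+s_n .
\end{equation}
Each function $t+\theta_i(t)$ has slope at least $1/2$. So the conditions of Lemma~\ref{lem-comp} on the clocks and the mesh hold with $a=4\alpha_{m_k+1}\le4S(t_k)^\kappa\le1$.

Let $R'$ be the bound on $\|x_n\|$ that Lemma~\ref{lem-comp} gives when $\|X_k\|\le R$ and $a,w\le1$. Let $w_k$ be the largest norm of the partial sums of $[\beta_n]M_{n+1}$ over block $k$, omitting the terms with $\|x_n\|>R'$. By Doob's inequality,
\[
\sum_k\PP\big(w_k>S(t_k)^\kappa\mid\F_{dm_0}\big)\le C\sum_k\frac{S(t_k)-S(t_{k+1})}{S(t_k)^{2\kappa}}\le C\int_0^{S(t_0)}u^{-2\kappa}du .
\]
Let $\Omega_1$ be the event that $w_k\le S(t_k)^\kappa$ for all $k$. On $\Omega_1$, induction on $n$ with Lemma~\ref{lem-comp} shows that no term is omitted in a block with $\|X_k\|\le R$. The same lemma then gives \eqref{block}.

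(ii) By \eqref{clock}, $\tau_n(i)-\tau_n(j)=O(\|\theta(t)\|+\alpha_{m_k+1})$. Under Assumption~\ref{as-step}(ii) we have $\alpha_m\ge c/m$, so the same bound holds for $\ln(\nu(n,i)/\nu(n,j))$. Since $\sum_i\nu(n,i)=n+1$, the first claim follows. For $\alpha_m=1/(Am)$ we have $At=\ln n+O(1)$, which gives the second. For the third, use $Bt(m)=\ln\ln m+\text{const}+O(1/m)$. It gives $\ln(\nu(n,i)/\nu(n,j))=O\big(e^{Bt}(\|\theta(t)\|+1/m_k)\big)\to0$.
\end{proof}

Let $K,U,T$ be as in Lemma~\ref{lem-gram}. A \emph{reference path} for $K$ is a bounded Borel function $z:[0,\infty)\to\R^d\setminus E_h$ whose set of limit points at infinity is $K$. Define its relative defect and its smallest scale by
\[
D(u):=\sup_{u'\ge u}\ \sup_{0\le t\le T+1}\frac{\|\phi_t(z(u'))-z(u'+t)\|}{r(z(u'))},\qquad\underline r(u):=\inf_{u'\le u}r(z(u')).
\]

\begin{prop}\label{prop-track}
Suppose that for some reference path and some $\epsilon\in(0,1/2)$,
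\begin{equation}\label{f}
f(t):=D(t/2)+\frac{S(t)^\kappa}{\underline r((1+\epsilon)t)}\to0\qquad\text{as }t\to\infty .
\end{equation}
Then $m_0$ and the offsets can be chosen so that $\theta(t)\to0$ on every path and, with positive probability, $\{x_n\}$ is bounded with limit set $K$. If $f(t)=O(e^{-gt})$ for some $g>0$, then also $\theta(t)=O(e^{-gt})$ on every path.
\end{prop}

\begin{proof}
We use phases $u_k$, starting from $u_0:=t_0$. Put $y_k:=z(u_k)$ and $\rho_k:=\|X_k-y_k\|/r(y_k)$. Define deterministic tolerances by
\[
\bar\rho_0:=\delta,\qquad\bar\rho_{k+1}:=C_1(\bar\rho_k^2+f(t_k)),
\]
where $C_1$ is specified below. As long as $\rho_j\le\bar\rho_j$ for all $j\le k$, take $(\theta^k,s)$ from Lemma~\ref{lem-steer} applied to $(X_k,y_k)$, and set $u_{k+1}:=u_k+T+s$. After the first violation, use zero offsets forever.

Choose $\delta\le\delta_0$ with $C_0\delta\le\epsilon$ and $C_1\delta\le1/2$. Choose $m_0$ so large that $C_1f(t)\le\delta/2$ and $z(t/2)\in U$ for all $t\ge t_0$. Then $\bar\rho_k\le\delta$ and $t_k/2\le u_k\le(1+\epsilon)t_k$, so the rule is well defined. Also $\bar\rho_{k+1}\le\bar\rho_k/2+C_1f(t_k)$, so $\bar\rho_k\to0$. Eventually $C_1\bar\rho_k\le e^{-gT}/2$, so $f(t)=O(e^{-gt})$ implies $\bar\rho_k=O(e^{-gt_k})$. Since $\|\theta^k\|\le C_0T\bar\rho_k$ on every path, the claims about $\theta$ follow.

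Apply Lemma~\ref{lem-sched} with $R:=\sup_{y\in U}(\|y\|+\delta_0r(y))$. On $\Omega_1$, if there has been no violation up to index $k$, then
\[
\|X_{k+1}-y_{k+1}\|\le CS(t_k)^\kappa+C_0\rho_k^2r(y_k)+D(t_k/2)r(y_k).
\]
For large $m_0$ we also have $r(y_{k+1})\ge\big(e^{-L(T+1)}-LD(t_k/2)\big)r(y_k)\ge\frac12e^{-L(T+1)}r(y_k)$. Hence $\rho_{k+1}\le C_1(\rho_k^2+f(t_k))$ for a constant $C_1$ independent of $\delta$ and $m_0$. This fixes $C_1$.

By induction, no violation ever occurs on $\Omega_1\cap\{\rho_0\le\delta\}$. For large $m_0$ this event has positive probability, by \eqref{start} and Lemma~\ref{lem-sched}. On it, \eqref{block} and Lemma~\ref{lem-steer} give $x_n-\phi_{s_n}(y_k)\to0$, uniformly over block $k$. The mesh of the $s_n$ tends to zero, $u_{k+1}-u_k\to T$, and $D(u_k)\to0$. Therefore $\{x_n\}$ is bounded and has the same limit set as $z$.
\end{proof}

\subsection{Reference Paths and Proof Completion}

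\begin{proof}[Proof of Theorem~\ref{thm-attain}]
Lemma~\ref{lem-gram} applies to $K=O$ and to $K=\{x^*\}$. In both cases we use a true orbit as the reference path, so $D=0$. For $O$ we use $O$ itself, and $\underline r$ is bounded below.

For $x^*$, write $\lambda:=\lambda(x^*)$ and fix a small $\epsilon>0$. We need a nonconstant orbit converging to $x^*$ with $\underline r(u)\ge ce^{-(\lambda+\epsilon)u}$. Parametrize the local stable manifold by the stable subspace. Split that subspace into a slow part, where the eigenvalues have real part $-\lambda$, and a fast part. In suitable norms, $D\phi_1(x^*)$ multiplies the lengths of slow vectors by at least $e^{-\lambda-\epsilon/2}$ and those of fast vectors by at most $e^{-\lambda-2\epsilon}$. Near $x^*$, the map $\phi_1$ therefore preserves the cone in which the slow part is at least as long as the fast part. In this cone it multiplies the length of the slow part by at least $e^{-\lambda-\epsilon}$. Any orbit starting in the cone near, but not at, $x^*$ will do.

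If $A>0$, then $S(t)=e^{-(A+o(1))t}$. Taking $\kappa$ close to $1/2$ and $\epsilon$ small, we get $f(t)=O(e^{-gt})$ for any prescribed $g<A/2$ in the case of $O$, and for any prescribed $g<A/2-\lambda$ in the case of $x^*$. If $A=0$, then \eqref{f} still holds for $O$. Proposition~\ref{prop-track} and Lemma~\ref{lem-sched}(ii) now give (i), and they give (ii) with $g=\gamma A$. For the stepsizes in (iii), $S(t)$ decays faster than every exponential, so we may take $g>B$.
\end{proof}

A general internally chain transitive set provides chains with small jumps. We need jumps that are small \emph{relative to $r$}, which requires modifying the chains near the equilibria.

\begin{lemma}\label{lem-chain}
Let $K$ be internally chain transitive, with only hyperbolic equilibria. Let $y,y'\in K\setminus E_h$ and $\epsilon>0$. There are points $y_0=y,\dots,y_m=y'$ outside $E_h$, with $m\ge1$, and times $T_j\ge1$ such that each arc $\phi_{[0,T_j]}(y_j)$ lies within $\epsilon$ of $K$ and
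\[
\|\phi_{T_j}(y_j)-y_{j+1}\|\le\epsilon\,r(y_{j+1}),\qquad0\le j<m .
\]
\end{lemma}

\begin{proof}
We use the Hartman--Grobman theorem and the topological classification of hyperbolic linear flows \cite[Chap.~2]{PdM82}. They give each equilibrium in $K$ a compact neighborhood with continuous coordinates $(v,w)$, $\|v\|,\|w\|\le10$, in which the flow is $(e^{-t}v,e^tw)$. Take these neighborhoods disjoint, within $\epsilon$ of $K$, and not containing $y$ or $y'$. In each of them, write $Q_a:=\{\|v\|,\|w\|\le a\}$.

For every $\delta>0$ there is a chain in $K$ from $y$ to $y'$ with $T_j\in[1,2]$ and jumps of size at most $\delta$. Fix a small $\eta>0$. Then take $\delta\le\eta$ so small that jumps with an endpoint in a box $Q_9$ change each of $v,w$ by at most $\eta$.

Consider a maximal run $y_p,\dots,y_q$ of consecutive chain points in one box $Q_1$, and suppose that it meets $Q_\eta$. Along the run,
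\[
\|v_{j+1}\|\le\|v_j\|/e+\eta,\qquad\|w_j\|\le(\|w_{j+1}\|+\eta)/e .
\]
Starting from a point in $Q_\eta$, these inequalities give $\|v_q\|\le2\eta$ and $\|w_p\|\le2\eta$. The neighbors $y_{p-1}$ and $y_{q+1}$ lie in $Q_9\setminus Q_1$. Since $T_j\le2$, this forces $\|v_p\|,\|w_q\|\ge1/10$ when $\eta$ is small.

Replace the run by the two points $(v_p,\eta w_q)$ and $(\eta v_p,w_q)$. They are joined by a true orbit in $Q_1$ of duration $\ln(1/\eta)\ge1$. Their coordinates differ from those of $y_p$ and $y_q$ by at most $3\eta$. So the two jumps affected by the replacement tend to zero with $\eta$, uniformly over runs. They land in $Q_9$ outside the interior of $Q_{1/10}$, where $r$ has a positive lower bound independent of $\eta$. Hence they satisfy the required inequality for small $\eta$.

Make this replacement for every such run. All other nonzero jumps land in $K$ outside the boxes $Q_\eta$, where $r\ge c(\eta)>0$. They satisfy the inequality once $\delta\le\epsilon c(\eta)$.
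\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-class}]
Hyperbolic equilibria are isolated, so $E_h$ is countable. Part (i) thus follows from Lemma~\ref{lem-ict} and Theorem~\ref{thm-avoid}(i).

For part (ii), let $K\in\K_A$. If $K$ is an unstable equilibrium, then $\lambda<A/2$ by Assumption~\ref{as-gen}(i), and Theorem~\ref{thm-attain}(i) applies. If $K=\{x^*\}$ is a sink, use zero offsets, and choose $T$ so that $\phi_T$ at least halves the distance to $x^*$ on a small ball. While $X_k$ is in this ball, \eqref{block} gives $\|X_{k+1}-x^*\|\le\frac12\|X_k-x^*\|+CS(t_k)^\kappa$. For large $m_0$, this and \eqref{start} give $x_n\to x^*$ with positive probability.

Now let $K$ have more than one point. It is connected and contains finitely many equilibria, so $K\setminus E_h$ is dense in $K$. Fix $y\in K\setminus E_h$. For each $j\ge1$, use Lemma~\ref{lem-chain} with $\epsilon=1/j$ to pass from $y$ through a finite $(1/j)$-dense subset of $K\setminus E_h$ and back to $y$. This gives a closed broken orbit $\Lambda_j$. Let $r_j>0$ be a lower bound for $r$ on $\Lambda_1\cup\dots\cup\Lambda_j$.

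Let $z$ run repeatedly around $\Lambda_1$, then repeatedly around $\Lambda_2$, and so on. Use enough repetitions that the time $\bar u_j$ at which $\Lambda_j$ is first entered satisfies $S(\bar u_j/2)^\kappa\le r_j/j$ for $j\ge2$. Then $z$ is a reference path for $K$, and $S(t)^\kappa/\underline r(2t)\le1/j$ whenever $2t\in[\bar u_j,\bar u_{j+1})$.

An interval of length $T+1$ contains at most $T+2$ jumps. Their relative sizes tend to zero, so $r(z(\cdot))$ varies by a bounded factor over any late interval of this length. Gronwall's inequality therefore gives $D(u)\to0$. Thus \eqref{f} holds, and Proposition~\ref{prop-track} with Lemma~\ref{lem-sched}(ii) shows that $K$ is attainable.
\end{proof}

We end this section with the consequence for optimization.

\begin{cor}
Let Assumptions~\ref{as-h}--\ref{as-step} hold with $h=-\nabla F$, where all critical points of $F$ are nondegenerate. Suppose that $\lambda(x^*)>A/2$ at every saddle point, as is automatic when $A=0$. Then, under every balanced schedule, bounded iterates converge a.s.\ to a local minimizer of $F$. If instead some regular saddle point has $\lambda(x^*)<A/2$, this conclusion fails for an even schedule.
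\end{cor}

\begin{proof}
The internally chain transitive sets of such a gradient flow are single critical points \cite[Prop.~6.4]{Ben99}. Apply Lemma~\ref{lem-ict} and Theorems~\ref{thm-avoid}(i) and~\ref{thm-attain}(i).
\end{proof}

\section{Discussion}\label{sec-disc}

We have shown how far the limit set theorem for balanced asynchronous SA can be sharpened when the noise is nondegenerate. For generic $h$, one can discard the unstable equilibria with $\lambda>A/2$ and nothing else.

This bears on the choice of stepsizes. The stepsize $(\ln n)/n$ is admissible in Borkar's framework, and it excludes every hyperbolic unstable equilibrium under every balanced schedule. The shadowing theorem of \cite{YWS24} uses smaller stepsizes, of order $1/(n\ln n)$ or equal to $1/(An)$ with $A/2$ larger than a Lipschitz constant of $h$. For these, every regular saddle point is attainable. With $1/(An)$, avoidance is restored if \eqref{freq} holds for all $\gamma<1/2$, as it does when components are sampled by a fixed irreducible Markov chain.

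Our results do not decide the critical case $\lambda=A/2$. Nor do they cover nonsmooth fields or continua of equilibria, both of which arise in average-reward Q-learning. The schedules of Section~\ref{sec-attain} use knowledge of $h$, since their purpose is to determine what the balance conditions can guarantee. The Appendix shows that a rule with no such knowledge can be trapped as well.

\section*{Appendix: The Threshold under an $\epsilon$-Greedy Schedule}

Let $d=2$ and $\alpha_m=1/m$, and let Assumptions~\ref{as-h} and~\ref{as-noise} hold. Suppose that $h(x)=-b\,(x(2),x(1))$ near the origin, where $b>0$. The origin is then a saddle point with $\lambda=b$, and $A=1$. Fix $\epsilon\in(0,1/2)$. At each iteration, update the component with the larger value with probability $1-\epsilon$, and the other component with probability $\epsilon$. In a tie, regard component $1$ as the larger.

\begin{prop}
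The event that $x_n\to0$ and both frequencies $\nu(n,i)/n$ converge to positive limits has positive probability if $b<1/2$, and probability zero if $b>1/2$.
\end{prop}

\begin{proof}
Paths in this event are balanced, so Theorem~\ref{thm-avoid}(i) covers $b>1/2$.

Let $b<\kappa<1/2$, and choose $\delta\in(0,1/2)$ with $(1-\epsilon)/(\frac12+\delta)>\epsilon/(\frac12-\delta)$. Write $\nu_n(i):=\nu(n-1,i)$ and $D_n:=x_n(1)-x_n(2)$. Let $N$ be a large even integer. With positive probability, $\nu_N(i)=N/2$ and $|x_N(i)-N^{-b}|\le N^{-\kappa}$ for both $i$. Condition on this event. Let $N^*$ be the first $n\ge N$ at which one of the following bounds fails:
\begin{equation}\label{boot}
|\nu_n(1)/n-\tfrac12|\le\delta,\qquad\tfrac12\le n^bx_n(i)\le2\ \ (i=1,2),\qquad|D_n|\le5n^{-\kappa}.
\end{equation}

For $N\le n<N^*$, we have $x_n(1)/x_n(2)=1+O(n^{b-\kappa})$. Consider the mean of $D_{n+1}-D_n$ given the history before $Y_n$ is drawn. By the choice of $\delta$, it is negative if $D_n\ge0$ and positive otherwise. Its size lies between $cn^{-1-b}$ and $Cn^{-1-b}$.

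Let $V$ be the martingale part of $D$, and stop both $V$ and $W$ at $N^*$. Their increments have conditional variance $O(n^{-2})$. Apply Doob's inequality to the tails starting at $2^jN$, $j\ge0$. For large $N$, it shows that with probability at least $1/2$,
\[
|V_m-V_n|\le n^{-\kappa}\quad\text{and}\quad\|W_m-W_n\|\le n^{-\kappa}\qquad\text{for all }m\ge n\ge N .
\]
On this event we verify \eqref{boot} at every finite $n\in[N,N^*]$, which proves $N^*=\infty$.

For the third bound, suppose $D_n>0$; the other sign is treated in the same way. If $D_l<0$ for some $l\in[\max\{N,n/2\},n)$, take the last such $l$. Then $D_n\le Cl^{-1-b}+l^{-\kappa}\le5n^{-\kappa}$. If there is no such $l$ and $n\le2N$, then $D_n\le3N^{-\kappa}\le5n^{-\kappa}$. If there is no such $l$ and $n>2N$, then $D_n\le6(n/2)^{-\kappa}-cn^{-b}<0$, which is impossible.

For the first two bounds, put $y_l:=x_l+W_\infty-W_l$, so that $\|y_l-x_l\|\le l^{-\kappa}$. For $N\le l<N^*$,
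\[
y_{l+1}(i)=y_l(i)-b\beta_l(i)x_l(3-i)=y_l(i)\big(1-b\beta_l(i)(1+O(l^{b-\kappa}))\big).
\]
Thus $\ln(y_l(i)\nu_l(i)^b)$ has increments $O(l^{b-\kappa-1})$, and $y_n(i)\nu_n(i)^b=2^{-b}+O(N^{b-\kappa})$. In particular $y_n(i)\ge cn^{-b}$, so the bound on $D_n$ gives $y_n(1)/y_n(2)=1+O(n^{b-\kappa})$. It follows that $\nu_n(1)/\nu_n(2)$ and $n^bx_n(i)$ are both $1+O(N^{b-\kappa})$. This proves \eqref{boot} for large $N$.

Hence $x_n\to0$. Moreover, each $y_n(i)\nu_n(i)^b$ converges to a positive limit, and $y_n(1)/y_n(2)\to1$. The frequencies therefore converge to positive limits.
\end{proof}

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{Bor98} V.~S. Borkar. Asynchronous stochastic approximations. \emph{SIAM J. Control Optim.}, 36:840--851, 1998. Erratum, 38:662--663, 2000.

\bibitem{YWS23} H.~Yu, Y.~Wan, and R.~S. Sutton. A note on stability in asynchronous stochastic approximation without communication delays. arXiv:2312.15091, 2023.

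\bibitem{BoM00} V.~S. Borkar and S.~P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM J. Control Optim.}, 38:447--469, 2000.

\bibitem{YWS24} H.~Yu, Y.~Wan, and R.~S. Sutton. Asynchronous stochastic approximation with applications to average-reward reinforcement learning. arXiv:2409.03915, 2024 (revised version).

\bibitem{Pem90} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.}, 18:698--712, 1990.

\bibitem{BrD96} O.~Brandi\`ere and M.~Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 32:395--427, 1996.

\bibitem{BeH95} M.~Bena\"im and M.~W. Hirsch. Dynamics of Morse--Smale urn processes. \emph{Ergodic Theory Dynam. Systems}, 15:1005--1030, 1995.

\bibitem{Ben99} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math.\ 1709, pages 1--68. Springer, 1999.

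\bibitem{RaT23} O.~Raimond and P.~Tarr\`es. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978, 2023.

\bibitem{CLL25} Z.~Chen, Y.~Li, and Z.~Li. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535, 2025.

\bibitem{BBHS21} A.~Barakat, P.~Bianchi, W.~Hachem, and S.~Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. arXiv:2012.04002, 2020.

\bibitem{QMMZ26} J.~Qiu, B.~Ma, A.~Milzarek, and J.~Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework. arXiv:2608.03001, 2026.

\bibitem{BeH96} M.~Bena\"im and M.~W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. \emph{J. Dynam. Differential Equations}, 8:141--176, 1996.

\bibitem{OGY90} E.~Ott, C.~Grebogi, and J.~A. Yorke. Controlling chaos. \emph{Phys. Rev. Lett.}, 64:1196--1199, 1990.

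\bibitem{CoK00} F.~Colonius and W.~Kliemann. \emph{The Dynamics of Control}. Birkh\"auser, 2000.

\bibitem{Hir76} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem{PdM82} J.~Palis and W.~de~Melo. \emph{Geometric Theory of Dynamical Systems: An Introduction}. Springer, 1982.

\end{thebibliography}}

\end{document}
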